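# The Necessity of Squared Volume Sampling for Subsampled Natural Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampled natural gradient descent (SNG) takes its gradient and its preconditioner from the same mini-batch. Goldshlager, Hu, and Lin showed that this coupling is harmless under squared volume sampling (SVS), which they treat as a convenient sufficient condition. We ask whether it is also necessary, and we prove that it is. Among all ways of weighting a mini-batch by a function of its Jacobian, only SVS makes SNG converge on every consistent linear least-quadratics problem, and for vector-valued models no weighting does. We then determine how much the SVS probabilities may be distorted. Up to a factor $\sqrt2$, the worst-case tolerance is $2\sqrt\kappa/(\kappa+1)$, where $\kappa$ is the condition number of the function space Hessian. It does not deteriorate with the dimensions, the sample size, or the conditioning of the Jacobian. Finally, the proof of uniqueness shows how to change the step so that SVS is no longer needed. After a leave-one-out rescaling of the residuals, a single uniform mini-batch gives global convergence and a rate that is superlinear in the sample size under spectral decay. The price is a logarithmic factor in the sample size, which we show to be necessary.

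## 1 Introduction

| Step | Sampling | Converges on consistent problems? | Reference |
|---|---|---|---|
| SNG | SVS | Always | Goldshlager et al. (2025a) |
| SNG | Any other batch weighting | Not always | Theorem 4.2 |
| SNG | Within $1\pm\varepsilon$ of SVS | Always if $\varepsilon<\varepsilon_\kappa/\sqrt2$; not always if $\varepsilon>\varepsilon_\kappa$ | Theorems 5.2, 5.3 |
| Leave-one-out SNG | Uniform | Always | Section 6 |

*Figure 1. Overview of the results, with $\varepsilon_\kappa=2\sqrt\kappa/(\kappa+1)$.*

Subsampled natural gradient descent (Ren & Goldfarb, 2019; Chen & Heyl, 2024) is a standard optimizer for neural network wavefunctions. Each step solves a small least-squares problem built from $k$ rows of the model Jacobian. The same rows determine both the gradient estimate and the matrix being inverted, so the mean step need not point downhill.

Goldshlager, Hu, and Lin (2025a), hereafter GHL, found a setting where it does. If a mini-batch is drawn with probability proportional to its squared volume, then the mean step is exactly a preconditioned gradient step. They use this identity to prove convergence at every sample size, and they propose SVS as a model for the cheaper samplers used in practice.

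How much this model tells us depends on how special SVS is. It could be one tractable member of a large family of good distributions, or it could be the only good one. In the second case one wants to know how far a sampler may stray from it, and what to do when it is out of reach. We settle which case holds and address both follow-up questions.

## 2 Contributions

We work with the model problem of GHL.

**Problem 2.1** (Consistent linear least-quadratics, LLQ). Let $J\in\mathbb R^{m\times n}$ have full column rank, and let $\mu I\preceq H\preceq LI$ with $\mu>0$. Minimize $\mathcal L(J\theta)$, where $\mathcal L(v)=\frac12v^\top Hv-v^\top HJ\theta^*$.

We write $\Delta_t=\theta_t-\theta^*$, so that the function space gradient is $r=HJ\Delta_t$. We also set
$$\kappa=\frac L\mu,\qquad \varepsilon_\kappa=\frac{2\sqrt\kappa}{\kappa+1}.$$
Our contributions are the following.

1. **We show that SVS is the only batch weighting under which SNG always converges.** Every single-batch scheme that converges on all LLQ instances has a leave-one-out form (Theorem 4.1). For the SNG step this forces SVS (Theorem 4.2). For vector-valued models it excludes every weighting (Proposition 4.3).

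2. **We determine the tolerance of SVS up to a factor $\sqrt2$.** A dimension-free bound on the absolute first moment of the step (Lemma 5.1) extends the rate of GHL to every distribution within a factor $1\pm\varepsilon$ of SVS, provided $\varepsilon<\varepsilon_\kappa/\sqrt2$ (Theorem 5.2). Conversely, without regularization, a distortion above $\varepsilon_\kappa$ between any two neighboring batches causes failure (Theorem 5.3).

3. **We give a correction that works with uniform sampling, and we identify its cost.** Rescaling the residuals by in-batch leverage makes the mean step an exact preconditioned gradient step, with a preconditioner that dominates the one given by SVS (Lemma 6.1). Its second moment is bounded by an absolute constant once $k$ exceeds the maximal ridge leverage by a logarithmic factor (Theorem 6.3). This factor cannot be removed (Theorem 6.4).

## 3 Background

### 3.1 Subsampled Natural Gradient Descent

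Let $x_1,\dots,x_m\in\mathbb R^n$ be the rows of $J$. For a batch $S=(S_1,\dots,S_k)$, let $J_S$, $r_S$, and $I_S$ be the selected rows of $J$, $r$, and the identity. With $X^{+(\lambda)}=X^\top(XX^\top+\lambda I)^+$, the SNG iteration is
$$\theta_{t+1}=\theta_t-\eta\,J_S^{+(\lambda)}r_S,$$
with a new batch at each step. For a nonlinear model $v_\theta\in\mathbb R^m$, one takes $J=\nabla_\theta v_{\theta_t}$ and $r=\nabla_v\mathcal L(v_{\theta_t})$.

### 3.2 Squared Volume Sampling

The distribution SVS$(J,k,\lambda)$ gives each $k$-subset the probability $p_0(S)\propto\det(J_SJ_S^\top+\lambda I)$. When $\lambda=0$ we require $k\le n$.

Let $q_1\ge\dots\ge q_m$ be the eigenvalues of $JJ^\top+\lambda I$, and let $V$ contain the right singular vectors of $J$. Write $Z_j$ for the elementary symmetric polynomial of degree $j$, and $q_{-i}$ for $q$ without its $i$th entry. Building on Rodomanov & Kropotov (2020) and Dereziński & Yang (2024), GHL (Lemma 4.1 and Corollary C.2) show that
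$$\mathbb E_{p_0}[J_S^{+(\lambda)}r_S]=\widetilde WJ^\top r,\qquad \widetilde W=V\operatorname{diag}(D_1,\dots,D_n)V^\top,\qquad D_i=\frac{Z_{k-1}(q_{-i})}{Z_k(q)}.\tag{1}$$
Their convergence parameters are
$$\alpha=\lambda_{\min}(\widetilde WJ^\top J),\qquad \gamma=\max_{\|r\|=1}\mathbb E_{p_0}\|J_S^{+(\lambda)}r_S\|^2_{\widetilde W^{-1}},$$
where $\|u\|_B^2=u^\top Bu$. Their Theorem 5.1 states that for $\eta\le1/(\gamma L)$,
$$\mathbb E\|\Delta_t\|^2_{\widetilde W^{-1}}\le(1-\eta\mu\alpha)^t\|\Delta_0\|^2_{\widetilde W^{-1}}.\tag{2}$$

### 3.3 Single-Batch Schemes

Fix $n$ and $k$. A *scheme* assigns to each $X\in\mathbb R^{k\times n}$ a weight $w(X)\ge0$ and a matrix $F(X)\in\mathbb R^{n\times k}$. Permuting the rows of $X$ must preserve $w$ and permute the columns of $F$ in the same way. No continuity is assumed.

The scheme draws $S$ with probability proportional to $w(J_S)$ and updates
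$$\theta_{t+1}=\theta_t-\eta F(J_S)r_S.$$
It samples *with replacement* if $S$ ranges over all $k$-tuples, and *without replacement* if the indices must be distinct. Mini-batch SGD is a scheme. So is SNG under uniform sampling, row-norm sampling, or any power of the volume.

We call a scheme *reliable* if, on every LLQ instance where its weights are not all zero, some $\eta>0$ gives $\mathbb E\theta_t\to\theta^*$ from every starting point. This is a weak requirement. The step size may depend on the instance, and only the mean has to converge.

### 3.4 Related Works

Volume sampling is known to make subsampled least squares unbiased (Dereziński & Warmuth, 2017; Dereziński et al., 2022). Gruhlke et al. (2024) apply it to natural gradient descent with more samples than parameters. These results, like those of GHL, establish sufficiency. In the other direction, Goldshlager et al. (2025b) show that block Kaczmarz with uniform sampling targets a reweighted least-squares solution. Wang & Liu (2026) prove that a momentum variant of SNG with independent samples reaches stationarity up to an $O(1/k)$ error. We know of no earlier result that excludes all alternatives to SVS.

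The algebraic step of Theorem 4.1 is essentially a case of Hoeffding's (1977) description of unbiased estimators of zero under moment constraints. We give a direct proof that also covers sampling without replacement.

Removing a coupling bias by leaving out one observation is a classical idea, used for example in jackknife instrumental variables (Angrist et al., 1999). Niu et al. (2025) reduce the inversion bias of subsampled Newton methods using leverage scores of the full matrix, and Nayak et al. (2026) discuss a jackknife that cancels its leading term. Section 6 instead leaves the preconditioner biased and removes the coupling exactly. Its variance bound uses standard ridge leverage and concentration arguments (Bach, 2013; Tropp, 2015).

## 4 Uniqueness of the Sampling Rule

We begin by describing all reliable schemes. For a batch $X$, write $X_i\in\mathbb R^n$ for its $i$th row and $X_{-i}$ for the remaining rows.

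**Theorem 4.1** (Leave-one-out form). *Let $(w,F)$ be reliable, with or without replacement. Then there is an $n\times n$ matrix-valued function $M$ of $k-1$ rows such that, for all $X$ and all $y\in\mathbb R^k$,*
$$w(X)F(X)y=\sum_{i=1}^kM(X_{-i})\,X_i\,y_i.\tag{3}$$

Thus each sample's gradient must be multiplied by a matrix that does not depend on that sample. Conversely, suppose that (3) holds with every $M(T)$ positive definite, and that sampling is with replacement. Then the mean step is $WJ^\top r$ for some $W\succ0$, so the scheme is reliable.

The SNG step does not have the form (3), because its $i$th column has a denominator that depends on $X_i$. The weight has to cancel all $k$ denominators at once, and only the determinant does so.

**Theorem 4.2** (Uniqueness of SVS). *Let $F(X)=X^{+(\lambda)}$, where $\lambda>0$, or $\lambda=0$ and $k\le n$. If $(w,F)$ is reliable, then there is a constant $c$ such that*
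$$w(X)=c\,\det(XX^\top+\lambda I)$$
*for every $X$ with no zero row.*

Under any other weight, including the uniform one, there is a consistent problem on which the mean iterate fails to converge for every step size. The theorem also explains why (1) holds. The determinant converts the coupled step into a sum of $k$ decoupled ones.

This cancellation relies on each sample contributing one row. Models with several outputs contribute a block of rows per sample. An example is a complex wavefunction with real parameters, split into real and imaginary parts. Schemes and reliability are defined for such models as before, with whole blocks being sampled.

**Proposition 4.3** (Vector-valued models). *Suppose that each sample contributes $d\ge2$ rows, and let $n\ge2$ and $\lambda>0$. If SNG with weight $w$ is reliable, then $w$ vanishes on every nonzero batch.*

Hence SVS has no analogue for these models. The proofs for this section are in Appendix A.

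## 5 Tolerance to Inexact Sampling

Theorem 4.2 allows $H$ to be arbitrarily ill-conditioned. For a fixed $\kappa$ there should be some room around SVS. The amount matters for approximate samplers, such as the Markov chain of Anari et al. (2016).

Call a distribution $p$ on $k$-subsets *$\varepsilon$-close* to SVS if, for some $c>0$,
$$(1-\varepsilon)\,c\,p_0(S)\le p(S)\le(1+\varepsilon)\,c\,p_0(S)\quad\text{for all }S.$$
Perturbing the proof of (2) with Cauchy–Schwarz allows $\varepsilon$ of order $\sqrt{\alpha/(\gamma\kappa)}$. This is very small at small sample sizes, where $\alpha\ll1$. The next lemma removes both $\alpha$ and $\gamma$.

**Lemma 5.1** (Absolute first moment). *For all $u\in\mathbb R^n$ and $r\in\mathbb R^m$,*
$$\mathbb E_{p_0}\left|u^\top\widetilde W^{-1}J_S^{+(\lambda)}r_S\right|\le\sqrt2\,\|Ju\|\,\|r\|.$$

Without the absolute value, (1) shows that the expectation is $\langle Ju,r\rangle$. Ignoring all cancellation between batches therefore costs only a factor $\sqrt2$ in the worst case, even though individual batches may be nearly singular.

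**Theorem 5.2** (Convergence under inexact SVS). *Consider an LLQ instance. Suppose that each batch is drawn from a distribution that is $\varepsilon$-close to SVS$(J,k,\lambda)$, where the distribution may depend on the past. Assume $\varepsilon<\varepsilon_\kappa/\sqrt2$ and put*
$$\zeta=\frac{1-\sqrt2\,\varepsilon/\varepsilon_\kappa}{1+\varepsilon}.$$
*Then for $0<\eta\le\zeta/(\gamma L)$, SNG satisfies*
$$\mathbb E\|\Delta_t\|^2_{\widetilde W^{-1}}\le(1-\zeta\eta\mu\alpha)^t\|\Delta_0\|^2_{\widetilde W^{-1}}.$$

Setting $\varepsilon=0$ recovers (2). For $\varepsilon\le\varepsilon_\kappa/2$, the rate $\alpha/(\gamma\kappa)$ is retained up to an absolute constant, even if the distortion is adversarial. The converse is a quantitative form of Theorem 4.2.

**Theorem 5.3** (Necessary accuracy). *Let $\lambda=0$ and $k\le n$. Let $w$ be positive exactly on the batches with linearly independent rows, and put $\rho(X)=w(X)/\det(XX^\top)$ on those batches. Suppose that SNG with weight $w$ is reliable on the instances where $H$ has condition number at most $\kappa$. Then any two such batches $X,X'$ that differ in one row satisfy*
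$$\frac{|\rho(X)-\rho(X')|}{\rho(X)+\rho(X')}\le\varepsilon_\kappa.$$

If $\rho$ takes the two values $1\pm\varepsilon$, the resulting distributions are $\varepsilon$-close to SVS, and they fail on some instance whenever $\varepsilon_\kappa<\varepsilon<1$. The threshold in Theorem 5.2 is therefore optimal within a factor $\sqrt2$, for every $k\le n$.

Theorem 5.3 also applies to the tempered weights $\det(XX^\top)^a$ on nonsingular batches. For $a\ne1$, rescaling one row makes $\rho(X)/\rho(X')$ arbitrarily large. These weights thus fail even when $\kappa$ is arbitrarily close to one. The proofs for this section are in Appendix B.

## 6 Exact Descent with Uniform Samples

If the sampling has to be uniform, then the step has to change, and (3) shows how. Let $\lambda>0$ and draw $S_1,\dots,S_k$ independently and uniformly. We define *leave-one-out SNG* by
$$\theta_{t+1}=\theta_t-\eta\,d_S,\qquad d_S=J_S^{+(\lambda)}\tilde r,\qquad \tilde r_i=\frac{r_{S_i}}{\lambda\,[(J_SJ_S^\top+\lambda I)^{-1}]_{ii}}.\tag{4}$$
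The denominator is one minus the ridge leverage score of sample $i$ within the batch. Computing all of them takes $O(k^3)$ operations, while SNG already spends $O(nk^2)$ on the kernel matrix. No further model evaluations are needed.

For a matrix $T$ of $k-1$ rows, write $G_T=(T^\top T+\lambda I)^{-1}$.

**Lemma 6.1** (Mean of the corrected step). *Let $T_i=(J_S)_{-i}$. Then $d_S=\sum_iG_{T_i}x_{S_i}r_{S_i}$ and*
$$\mathbb E\,d_S=WJ^\top r,\qquad W=\frac km\,\mathbb E\,G_{T_1}\succeq\Big(J^\top J+\frac{m\lambda}kI\Big)^{-1}.$$
*This holds for every $J$. If $J$ has full column rank and $k\le m$, then also $(J^\top J+\frac{m\lambda}kI)^{-1}\succeq\widetilde W$.*

The mean preconditioner is thus at least as large as that of SVS with the same $k$ and $\lambda$. In particular, the global guarantee of GHL (Theorem 4.2) carries over to a single uniform mini-batch of any size.

**Corollary 6.2** (Global convergence). *Let $f(\theta)=\mathcal L(v_\theta)$ be bounded below with Lipschitz gradient. Suppose that $\|J\|$ is bounded and that $\|r\|^2\le C_1\|\nabla f\|^2+C_2$ for all $\theta$. Run (4) with any $k\ge1$, any $\lambda>0$, and positive step sizes satisfying $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Then*
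$$\lim_{t\to\infty}\frac{\sum_{j\le t}\eta_j\,\mathbb E\|\nabla f(\theta_j)\|^2}{\sum_{j\le t}\eta_j}=0.$$

For the rate, let $\Sigma=J^\top J/m$ and $s=\lambda_{\min}(\Sigma)$.

**Theorem 6.3** (Convergence for LLQ). *Fix $\tau>0$ and put $\chi=1+\|\Sigma\|/\tau$. Let $N\ge1$ satisfy $x_i^\top(\Sigma+\tau I)^{-1}x_i\le N$ for all $i$. Suppose that*
$$k-1\ge20N\log(3N\chi),\qquad\lambda=(k-1)\tau,\qquad0<\eta\le\frac1{9L}.$$
*Then (4) satisfies*
$$\mathbb E\|\Delta_t\|^2_{W^{-1}}\le(1-\eta\mu\hat\alpha)^t\|\Delta_0\|^2_{W^{-1}},\qquad\hat\alpha=\frac s{s+\lambda/k}\ge\frac s{s+\tau}.$$
*If $k\le m$, then $\hat\alpha\ge\alpha$.*

This is the bound (2) with uniform sampling in place of SVS and with $\gamma$ replaced by $9$. The required sample size does not depend on $H$, and it has no explicit dependence on $m$ or $n$.

For example, suppose that the $j$th eigenvalue of $\Sigma$ is at most $j^{-p}$ for some $p>1$, and that the left singular vectors of $J$ have entries bounded by $C_0/\sqrt m$. Then
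$$x_i^\top(\Sigma+\tau I)^{-1}x_i\le C_0^2\sum_{j\ge1}\frac1{1+\tau j^p}=O(\tau^{-1/p}).$$
For large $k$ we may therefore take $\tau$ of order $(\log k/k)^p$. The rate constant is then at least of order
$$\kappa^{-1}\min\{1,\;s\,(k/\log k)^p\},$$
with constants depending only on $p$ and $C_0$. This proves superlinear scaling in $k$ for arbitrary $H$. The corresponding conclusion in GHL requires SVS, together with either control of $\gamma$ or commutativity of $H$ and $JJ^\top$.

It remains to ask whether a better correction could avoid the logarithm. Call a scheme *equivariant* if $F(XO^\top)=OF(X)$ for every orthogonal $O$. SGD, SNG, and (4) are all equivariant.

**Theorem 6.4** (The cost of uniform sampling). *There is an absolute constant $C$ such that, for every sufficiently large even $N$, some LLQ instance with $H=I$ has the following properties.*

1. *SNG under SVS with $k=N$, $\lambda=0$, and $\eta=1$ contracts the mean squared error by the factor $1-1/(2N)$ per step.*
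2. *Theorem 6.3 applies with $k=O(N\log N)$ and gives the factor $1-1/(18N+9)$.*
3. *Consider any reliable equivariant scheme that draws $k\le\frac12N\log N$ independent uniform samples. For every $\eta>0$ there is a $\Delta_0\neq0$ such that, for all $t$,*
$$\mathbb E\|\Delta_t\|^2\ge(1-CN^{-3/2}\log N)^t\|\Delta_0\|^2.$$

Below the logarithmic threshold, every such scheme is thus slower than SVS by a factor of order at least $\sqrt N/\log N$, even with a step size tuned to the instance. The proofs for this section are in Appendices C and D.

## Conclusions

Squared volume sampling is forced by the requirement that the SNG step converge on all consistent problems. At a fixed function space condition number $\kappa$, it tolerates a distortion of order $\kappa^{-1/2}$, however ill-conditioned the Jacobian is. When it is unavailable, a leave-one-out rescaling restores exact descent with uniform samples, at the cost of a logarithm in the sample size.

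Several points remain open. Theorem 5.2 limits the distortion across all batches, while Theorem 5.3 constrains only neighboring ones, and we do not know whether the weaker condition suffices. Our impossibility results concern schemes that use only the current batch. Like GHL, we assume exact access to $J_S$ and $r_S$, so the batch centering used for wavefunctions is not covered. We have not tested (4) numerically.

## A Proofs for Uniqueness of the Sampling Rule

Given a scheme and a Jacobian, put $A=\mathbb E[F(J_S)I_S]$. This matrix does not depend on $H$, and
$$\mathbb E\Delta_{t+1}=(I-\eta AHJ)\,\mathbb E\Delta_t.$$

**Lemma A.1** (Stalling). *Suppose that $Ar=0$ and $\langle r,Ju\rangle\ge\varepsilon_\kappa\|r\|\|Ju\|>0$. Then there is an $H\succ0$ of condition number at most $\kappa$ for which $\Delta_0=u$ gives $\mathbb E\Delta_t=u$ for all $t$ and all $\eta$.*

*Proof.* The cosine of the angle between $r$ and $Ju$ equals $\varepsilon_{\kappa'}$ for some $\kappa'\in[1,\kappa]$. If $\kappa'=1$, take $H=I$. Otherwise, note that $\operatorname{diag}(1,\kappa')$ maps $(\sqrt{\kappa'},1)$ to a multiple of $(1,\sqrt{\kappa'})$, and that these two vectors have cosine $\varepsilon_{\kappa'}$. Place this matrix isometrically in the plane spanned by $Ju$ and $r$, and extend it by the identity. In both cases $HJu$ is a multiple of $r$, so $AHJu=0$. ∎

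**Lemma A.2** (Adding one row). *Let $X=(x,T)$ have first row $x$ and remaining rows $T$. Put $Q_T=I-T^{+(\lambda)}T$ and $h_T(x)=\lambda+x^\top Q_Tx$. Then*
$$\det(XX^\top+\lambda I)=h_T(x)\det(TT^\top+\lambda I),\qquad X^{+(\lambda)}e_1=\frac{Q_Tx}{h_T(x)}\ \text{ if }h_T(x)>0.$$
*If $\lambda>0$, then also $Q_T=\lambda G_T$ and $[(XX^\top+\lambda I)^{-1}]_{11}=1/h_T(x)$.*

*Proof.* Let $\lambda>0$. The number $h_T(x)$ is the Schur complement of $TT^\top+\lambda I$ in $XX^\top+\lambda I$, which gives the determinant and the diagonal entry. The push-through identity gives $Q_T=\lambda G_T$. Together with Sherman–Morrison, it also gives $X^{+(\lambda)}e_1=G_Tx/(1+x^\top G_Tx)$.

Let $\lambda=0$. Then $Q_T$ is the orthogonal projector onto $\ker T$, and the determinant formula is the base-times-height formula. The vector $Q_Tx/h_T(x)$ solves $Xu=e_1$ and lies in the row space of $X$, so it equals $X^+e_1$. ∎

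*Proof of Theorem 4.1.* We first show that
$$J^\top z=0\implies Az=0.\tag{5}$$
Reliability for $H=I$ implies that $AJ$ is invertible. Suppose that $J^\top z=0$ and $Az\ne0$, and put $u=(AJ)^{-1}Az$ and $r=Ju-z$. Then $Ar=0$ and $\langle r,Ju\rangle=\|Ju\|^2>0$. Lemma A.1 with a large enough $\kappa$ contradicts reliability, which proves (5).

Define $f(x;T)=w(x,T)F(x,T)e_1$, which is symmetric in the rows of $T$. Take any list $y_1,\dots,y_p$ that spans $\mathbb R^n$ and any relation $\sum_ac_ay_a=0$. Let $J$ consist of $\ell_a\ge k$ copies of each $y_a$, and let $z$ equal $c_a/\ell_a$ on the copies of $y_a$. Then $J^\top z=0$, so
$$\sum_Sw(J_S)F(J_S)z_S=0.$$
This follows from (5), or is trivial if all weights vanish. By permutation symmetry it is equivalent to
$$\sum_{b\in[p]^{k-1}}\ \sum_{a=1}^pc_a\,n_{a,b}(\ell)\,f(y_a;y_{b_1},\dots,y_{b_{k-1}})=0.\tag{6}$$
Here $n_{a,b}(\ell)$ counts the choices of $S_2,\dots,S_k$ with types $b$, given a first index of type $a$. With replacement it equals $\ell_{b_1}\cdots\ell_{b_{k-1}}$. Without replacement it is this monomial plus terms of lower degree.

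The left side of (6) is a polynomial in $\ell$ that vanishes on $\{k,k+1,\dots\}^p$, so its coefficients vanish. The coefficient of $\ell_{b_1}\cdots\ell_{b_{k-1}}$ is a positive multiple of $\sum_ac_af(y_a;y_{b_1},\dots,y_{b_{k-1}})$. Hence this sum is zero for every $b$.

Any finite linear relation can be padded, using zero coefficients, with a basis and with the rows of a given $T$. It follows that $f(\cdot;T)$ preserves every linear relation, so $f(x;T)=M(T)x$ for some matrix $M(T)$. Permutation symmetry gives (3). ∎

*Proof of Theorem 4.2.* Fix $T$ and write $Q=Q_T$ and $M=M(T)$. The assumptions ensure that $Q\ne0$. By Theorem 4.1 and Lemma A.2, whenever $Qx\ne0$,
$$Mx=\phi(x)Qx,\qquad\phi(x)=\frac{w(x,T)}{h_T(x)}\ge0.$$

We claim that $\phi$ is constant. If $Qx$ and $Qx'$ are independent, then $M(x+x')=Mx+Mx'$ gives $\phi(x)=\phi(x+x')=\phi(x')$. When $Q$ has rank at least two, any remaining pair can be compared through a third vector. When $Q=uu^\top$ has rank one, the linear functional $x\mapsto u^\top Mx$ is nonnegative on the half-space $u^\top x>0$. It is therefore a multiple of $u^\top x$, and again $\phi$ is constant. By linearity, $M=\phi Q$ on all of $\mathbb R^n$.

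By the determinant formula, the ratio $w(X)/\det(XX^\top+\lambda I)$ is therefore unchanged when one row is replaced, provided both batches have positive determinant and no zero row. Any two such batches are connected by such replacements and a permutation. This is immediate for $\lambda>0$, and it follows from the Steinitz exchange lemma for $\lambda=0$. Hence the ratio is constant.

Finally, let $\lambda=0$ and let $X$ have nonzero but dependent rows. Order them as $X=(x,T)$ with $x$ in the row space of $T$. Then $w(X)X^+e_1=\phi Q_Tx=0$. Since $X^+e_1=(X^\top X)^+x\ne0$, we get $w(X)=0$, as required. ∎

*Proof of Proposition 4.3.* Repeat the proof of Theorem 4.1 with blocks $Y_a\in\mathbb R^{d\times n}$ and relations $\sum_aY_a^\top c_a=0$, where $c_a\in\mathbb R^d$. If $f(Y;T)$ denotes the first $d$ columns of $wF$, we obtain $\sum_af(Y_a;T)c_a=0$. Hence $f(Y;T)=M(T)Y^\top$ for some matrix $M(T)$. For SNG, the Woodbury identity turns this into
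$$G_T^{-1}M(T)\,Y^\top=w(Y,T)\,Y^\top(I+YG_TY^\top)^{-1}.$$

Taking $Y=e_1y^\top$ shows that every nonzero $y$ is an eigenvector of $G_T^{-1}M(T)$. This matrix is therefore a scalar $\phi$ times the identity. It follows that $w(Y,T)=\phi\,(1+\xi)$ for every positive eigenvalue $\xi$ of $YG_TY^\top$. Since $d,n\ge2$, some $Y$ gives two distinct positive eigenvalues, which forces $\phi=0$. Thus $w(Y,T)=0$ for all $Y\ne0$. ∎

## B Proofs for Tolerance to Inexact Sampling

*Proof of Lemma 5.1.* Let $K=JJ^\top+\lambda I=\sum_iq_iu_iu_i^\top$, where $u_1,\dots,u_m$ are left singular vectors of $J$. Put $b=J\widetilde W^{-1}u=\sum_ib_iu_i$. By (1),
$$\sum_iD_i^2b_i^2=\|Ju\|^2.\tag{7}$$
Abbreviate $Z_j=Z_j(q)$, so that $p_0(S)=\det(K_{SS})/Z_k$. The expectation in the lemma is at most
$$\frac1{Z_k}\sum_{|S|=k}|\beta_S|,\qquad\beta_S=b_S^\top\operatorname{adj}(K_{SS})\,r_S,$$
since singular batches only add nonnegative terms.

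We work in the exterior algebra of $\mathbb R^m$. The wedge products $e_S$ of standard basis vectors form an orthonormal basis, as do the wedge products $u_R$. Write $q_R=\prod_{i\in R}q_i$. By Cauchy–Schwarz and the bound $\|r\wedge\omega'\|\le\|r\|\|\omega'\|$,
$$\sum_S|\langle e_S,\omega\rangle\langle e_S,r\wedge\omega'\rangle|\le\|\omega\|\,\|r\|\,\|\omega'\|.\tag{8}$$
The number $\beta_S$ is the coefficient of $t$ in $\det((K+t\,rb^\top)_{SS})$. The Cauchy–Binet formula therefore gives
$$\beta_S=\sum_{|T|=k-1}q_T\,\langle e_S,b\wedge u_T\rangle\langle e_S,r\wedge u_T\rangle.$$

Set $\nu=Z_k/Z_{k-1}>0$, $g_i=b_i/(q_i+\nu)$, and $g=\sum_ig_iu_i$. Then $b=\nu g+\sum_iq_ig_iu_i$. We keep the first part indexed by $T$ and regroup the second by $R=T\cup\{i\}$:
$$\beta_S=\nu\sum_{|T|=k-1}q_T\langle e_S,g\wedge u_T\rangle\langle e_S,r\wedge u_T\rangle+\sum_{|R|=k}q_R\langle e_S,u_R\rangle\langle e_S,r\wedge\omega_R\rangle.$$
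Here $\omega_R=\sum_{i\in R}\pm g_iu_{R\setminus i}$, with signs that do not depend on $S$. Applying (8) to each term gives
$$\sum_S|\beta_S|\le\|r\|\left[\nu\sum_Tq_T\Big(\sum_{i\notin T}g_i^2\Big)^{1/2}+\sum_Rq_R\Big(\sum_{i\in R}g_i^2\Big)^{1/2}\right].$$

Now $\sum_{T\not\ni i}q_T=Z_kD_i$ and $\sum_{R\ni i}q_R=Z_kq_iD_i$. Cauchy–Schwarz over $T$ and over $R$ yields
$$\frac1{Z_k}\sum_S|\beta_S|\le\|r\|\left[\Big(\sum_i\nu D_ig_i^2\Big)^{1/2}+\Big(\sum_iq_iD_ig_i^2\Big)^{1/2}\right]\le\|r\|\left(2\sum_i\frac{D_ib_i^2}{q_i+\nu}\right)^{1/2}.$$

By (7), it remains to show that $(q_i+\nu)D_i\ge1$. Let $a_j=Z_j(q_{-i})$, with $a_{-1}=0$, so that $Z_j=a_j+q_ia_{j-1}$. Then
$$(q_i+\nu)D_i-1=\frac{a_{k-1}}{Z_{k-1}}-\frac{a_k}{Z_k}=\frac{q_i\,(a_{k-1}^2-a_ka_{k-2})}{Z_{k-1}Z_k}\ge0$$
by Newton's inequalities. ∎

*Proof of Theorem 5.2.* Condition on the past. Put $v=J\Delta_t$, $r=Hv$, $E=\langle v,r\rangle$, and $d=J_S^{+(\lambda)}r_S$. Since $(LI-H)(H-\mu I)\succeq0$, we have
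$$(L+\mu)E\ge\|r\|^2+L\mu\|v\|^2\ge2\sqrt{L\mu}\,\|r\|\|v\|.$$
This is the Kantorovich inequality $E\ge\varepsilon_\kappa\|v\|\|r\|$. Using $|p-cp_0|\le\varepsilon cp_0$, equation (1), and Lemma 5.1,
$$\mathbb E_p[\Delta_t^\top\widetilde W^{-1}d]\ge c\,(E-\sqrt2\,\varepsilon\|v\|\|r\|)\ge c(1+\varepsilon)\zeta E.$$
Moreover,
$$\mathbb E_p\|d\|^2_{\widetilde W^{-1}}\le c(1+\varepsilon)\gamma\|r\|^2\le c(1+\varepsilon)\gamma LE.$$
Summing the closeness condition over $S$ gives $c(1+\varepsilon)\ge1$. Hence, for $\eta\le\zeta/(\gamma L)$,
$$\mathbb E_p\|\Delta_{t+1}\|^2_{\widetilde W^{-1}}\le\|\Delta_t\|^2_{\widetilde W^{-1}}-c(1+\varepsilon)\eta(2\zeta-\eta\gamma L)E\le\|\Delta_t\|^2_{\widetilde W^{-1}}-\eta\zeta E.$$
Finally, $E\ge\mu\|J\Delta_t\|^2\ge\mu\alpha\|\Delta_t\|^2_{\widetilde W^{-1}}$. The claim follows by induction on $t$. ∎

*Proof of Theorem 5.3.* Let the two batches be $(y_1,T)$ and $(y_2,T)$, and suppose that they violate the inequality. We construct an instance to which Lemma A.1 applies.

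Write $\bar y=Q_Ty$. Extend $y_1,y_2$ to a list $y_1,\dots,y_p$ whose projections $\bar y_a$ are nonzero, span $\ker T$, and satisfy exactly one relation $\sum_ac_a\bar y_a=0$ up to scale, with $c_1c_2\ne0$. To do so, append $y_1+y_2$ if $\bar y_1$ and $\bar y_2$ are independent. Then append a basis for a complement of their span in $\ker T$. Put $\rho_a=\rho(y_a,T)>0$.

Let $J$ consist of $\ell_a$ copies of each $y_a$ and $R$ copies of each row of $T$. Let $\mathcal V$ be the $p$-dimensional space of vectors that vanish on the copies of $T$ and are constant on the copies of each $y_a$. Define $z,r\in\mathcal V$ by the values
$$z_a=\frac{c_a}{\ell_a},\qquad r_a=\frac{c_a}{\ell_a\rho_a}.$$
The set $\{Ju:u\in\ker T\}$ is the hyperplane of $\mathcal V$ orthogonal to $z$. Let $Ju$ be the projection of $r$ onto it. With $\omega_a=c_a^2/\ell_a$,
$$\frac{\|Ju\|^2}{\|r\|^2}=1-\frac{(\sum_a\omega_a/\rho_a)^2}{(\sum_a\omega_a)(\sum_a\omega_a/\rho_a^2)}.$$
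We can choose the integers $\ell_a$ so that $\omega$ is arbitrarily close in direction to $(\rho_1,\rho_2,0,\dots,0)$. The right side then approaches $(\rho_1-\rho_2)^2/(\rho_1+\rho_2)^2>\varepsilon_\kappa^2$. Fix $\ell$ so that
$$\langle r,Ju\rangle>\varepsilon_\kappa\|r\|\|Ju\|.\tag{9}$$
Neither side depends on $R$.

Now let $R\to\infty$. A batch of positive weight contains at most one copy of each row of $T$. The unordered batches of type $(y_a,T)$ have total weight
$$R^{k-1}\ell_a\rho_a\|\bar y_a\|^2\det(TT^\top),$$
and by Lemma A.2 their step is $r_a\bar y_a/\|\bar y_a\|^2$. All other batches have total weight $O(R^{k-2})$, and their steps lie in a finite set that does not depend on $R$. Since $\sum_a\ell_a\rho_ar_a\bar y_a=\sum_ac_a\bar y_a=0$, it follows that $Ar=O(1/R)$.

In the same way, $AJ$ converges to a positive combination of the projectors onto the row spaces of the batches $(y_a,T)$. These spaces span $\mathbb R^n$, so the limit is invertible. Since $\|J\|=O(\sqrt R)$, the vector
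$$r'=r-J(AJ)^{-1}Ar$$
satisfies $Ar'=0$ and $\|r'-r\|=O(R^{-1/2})$. For large $R$, (9) holds with $r'$ in place of $r$. Lemma A.1 then contradicts reliability. ∎

## C Proofs for Leave-One-Out SNG

*Proof of Lemma 6.1.* Write $h_i=h_{T_i}(x_{S_i})$. By Lemma A.2, the $i$th column of $J_S^{+(\lambda)}$ is $\lambda G_{T_i}x_{S_i}/h_i$, and $\tilde r_i=h_ir_{S_i}/\lambda$. This gives the formula for $d_S$. Since $T_i$ is independent of $S_i$, we obtain $\mathbb E\,d_S=WJ^\top r$. Operator convexity of the inverse gives
$$W\succeq\frac km\big((k-1)\Sigma+\lambda I\big)^{-1}\succeq\Big(J^\top J+\frac{m\lambda}kI\Big)^{-1}.\tag{10}$$

For the comparison with SVS, again let $a_j=Z_j(q_{-i})$. Each $(k-1)$-subset of $[m]\setminus\{i\}$ can be extended in $m-k$ ways, and every $q_j$ is at least $\lambda$. Hence $ka_k\ge(m-k)\lambda a_{k-1}$. With $q_i=\sigma_i(J)^2+\lambda$, it follows that
$$\frac1{D_i}=q_i+\frac{a_k}{a_{k-1}}\ge\sigma_i(J)^2+\frac{m\lambda}k.$$
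The claim follows from (1). ∎

*Proof of Corollary 6.2.* Suppose that $\|J\|\le R$. By Lemma 6.1, $W\succeq c_0I$ with $c_0=(R^2+m\lambda/k)^{-1}$, and $\|d_S\|\le kR\|r\|/\lambda$. Smoothness of $f$ then gives a constant $C$ such that
$$\mathbb E[f(\theta_{t+1})\mid\theta_t]\le f(\theta_t)-c_0\eta_t\|\nabla f(\theta_t)\|^2+C\eta_t^2\big(\|\nabla f(\theta_t)\|^2+1\big).$$
Each iterate takes finitely many values, so all expectations are finite. For large $t$ we have $C\eta_t\le c_0/2$. Summing and using the lower bound on $f$ shows that $\sum_t\eta_t\mathbb E\|\nabla f(\theta_t)\|^2<\infty$, which proves the claim. ∎

For Theorem 6.3 we use the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $Y_j$ be independent, centered, symmetric matrices with $\|Y_j\|\le b$. Suppose that $\sum_j\mathbb EY_j^2\preceq\mathsf V$, and let $v=\|\mathsf V\|$. Then for $t\ge\sqrt v+b/3$,
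$$\Pr\Big[\lambda_{\max}\Big(\sum_jY_j\Big)\ge t\Big]\le\frac{4\operatorname{tr}\mathsf V}v\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).\tag{11}$$

*Proof of Theorem 6.3.* Put $B=(k-1)(\Sigma+\tau I)$ and $\beta=N/(k-1)\le1/20$. Then $x_i^\top B^{-1}x_i\le\beta$ and $B\preceq\chi\lambda I$, while (10) gives $W^{-1}\preceq\frac mkB$.

Call position $i$ *good* if $T_i^\top T_i+\lambda I\succeq B/2$, and *bad* otherwise. This event is independent of $S_i$. Let $\pi$ be the probability that a given position is bad.

To bound $\pi$, let $z_1,\dots,z_{k-1}$ be the rows of $T_iB^{-1/2}$, and put $Y_j=\mathbb E[z_jz_j^\top]-z_jz_j^\top$. Then
$$\sum_jY_j=I-B^{-1/2}(T_i^\top T_i+\lambda I)B^{-1/2},\qquad\|Y_j\|\le\beta,\qquad\sum_j\mathbb EY_j^2\preceq\beta\,\mathsf C,$$
where $\mathsf C=\sum_j\mathbb E[z_jz_j^\top]\preceq I$ has trace at most $N$. Raise the top eigenvalue of $\mathsf C$ to one and multiply by $\beta$. This gives a variance bound $\mathsf V$ with norm $\beta$ and trace at most $2N\beta$. By (11) with $t=1/2$ and the assumption on $k$,
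$$\pi\le8Ne^{-3/(28\beta)}\le\frac{8N}{(3N\chi)^2}.$$

Split $d_S=d'+d''$ into the terms of Lemma 6.1 at good and at bad positions. We have $d'=J_S^{+(\lambda)}y$, where $y_i=0$ at bad positions. At good positions,
$$|y_i|=(1+x_{S_i}^\top G_{T_i}x_{S_i})|r_{S_i}|\le(1+2\beta)|r_{S_i}|.$$
If $d'\ne0$, then some position is good, so $J_S^\top J_S+\lambda I\succeq B/2$. Therefore
$$\|d'\|_B^2\le2\,y^\top J_S(J_S^\top J_S+\lambda I)^{-1}J_S^\top y\le2\|y\|^2.$$
Since $\mathbb E\|r_S\|^2=\frac km\|r\|^2$, we get $\frac mk\mathbb E\|d'\|_B^2\le2(1.1)^2\|r\|^2$.

At every position, $\|G_{T_i}x_{S_i}\|_B\le\|B^{1/2}G_{T_i}B^{1/2}\|\sqrt\beta\le\chi\sqrt\beta$. Cauchy–Schwarz over the $k$ positions, independence, and $k\beta\le2N$ give
$$\frac mk\mathbb E\|d''\|_B^2\le k\beta\chi^2\pi\|r\|^2\le\frac{16}9\|r\|^2.$$
By Minkowski's inequality,
$$\mathbb E\|d_S\|^2_{W^{-1}}\le\big(1.1\sqrt2+\tfrac43\big)^2\|r\|^2\le9\|r\|^2.$$

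Now condition on $\Delta_t$ and put $E=\langle J\Delta_t,r\rangle$, so that $\|r\|^2\le LE$. By Lemma 6.1,
$$\mathbb E\|\Delta_{t+1}\|^2_{W^{-1}}\le\|\Delta_t\|^2_{W^{-1}}-2\eta E+9\eta^2LE\le\|\Delta_t\|^2_{W^{-1}}-\eta E.$$
By (10), $W^{-1}\preceq\hat\alpha^{-1}J^\top J$, so $E\ge\mu\hat\alpha\|\Delta_t\|^2_{W^{-1}}$. Induction on $t$ gives the rate. The inequality $\hat\alpha\ge\alpha$ follows from the last part of Lemma 6.1. ∎

## D Proof for the Cost of Uniform Sampling

*Proof of Theorem 6.4.* The instance has $N/2$ *heavy* coordinates and $N^2$ *light* ones. For each heavy $j$, the Jacobian contains $2N$ copies of each of the rows $\pm\sqrt N e_j$. For each light $j$, it contains one copy of each of $\pm e_j$. Thus $m=4N^2$.

A uniform sample hits a given heavy coordinate with probability $1/N$, and a given light coordinate with probability $s=1/(2N^2)$. The matrix $\Sigma$ is diagonal, with entries $1$ on the heavy coordinates and $s$ on the light ones.

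**Parts 1 and 2.** SVS with $k=N$ and $\lambda=0$ selects $N$ distinct coordinates, with probability proportional to the product of their entries $\Sigma_{jj}$. At least $N/2$ of them are light. By symmetry, each light coordinate is selected with probability at least $1/(2N)$. A heavy coordinate is at least as likely to be selected, since exchanging a light coordinate for a heavy one increases the weight. The step sets the selected coordinates of $\Delta_t$ to zero, which proves part 1.

For part 2, take $\tau=1/N$. Every row satisfies $x_i^\top(\Sigma+\tau I)^{-1}x_i\le N$. Moreover $\chi=N+1$ and $s/(s+\tau)=1/(2N+1)$.

**Part 3.** By Theorem 4.1, $\Delta_{t+1}=\Phi\Delta_t$ with
$$\Phi=I-\eta\sum_iM(T_i)\,x_{S_i}x_{S_i}^\top.$$
Equivariance gives $M(TO^\top)=OM(T)O^\top$. The row distribution is invariant under reflection of any coordinate $l$, so $\mathbb E[\Phi_{jj}\Phi_{jl}]=0$ for $l\ne j$. It follows that $\mathbb E(\Phi u)_j^2\ge u_j^2\,\mathbb E\Phi_{jj}^2$ for every fixed $u$. Starting from $\Delta_0=e_j$, we obtain
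$$\mathbb E\|\Delta_t\|^2\ge(\mathbb E\Phi_{jj}^2)^t.$$
It therefore suffices to find one $j$ with $1-\mathbb E\Phi_{jj}^2\le CN^{-3/2}\log N$. We may assume that $\mathbb E\Phi_{jj}^2\le1$ for every heavy $j$.

Let $T$ consist of $k-1$ uniform rows. Swapping two coordinates that $T$ misses leaves $T$ unchanged. Hence $\eta M(T)_{jj}$ has a common value $\xi(T)$ on all missed coordinates, whether heavy or light. If coordinate $j$ is hit exactly once, at position $i$, then
$$\Phi_{jj}=\begin{cases}1-N\xi(T_i)&\text{if }j\text{ is heavy},\\ 1-\xi(T_i)&\text{if }j\text{ is light}.\end{cases}$$
If $j$ is not hit, then $\Phi_{jj}=1$.

Let $U$ be the number of heavy coordinates missed by $T$. Sum the bounds $\mathbb E\Phi_{jj}^2\le1$ over heavy $j$, keeping only the events with exactly one hit. This gives
$$\frac kN\,\mathbb E\big[U(1-N\xi)^2\big]\le\frac N2.\tag{12}$$
Since $k\le\frac12N\log N$,
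$$\mathbb EU=\frac N2\Big(1-\frac1N\Big)^{k-1}\ge\frac N2e^{-k/(N-1)}\ge\frac{\sqrt N}4.$$
The events of missing different heavy coordinates are pairwise negatively correlated, so $\operatorname{Var}U\le\mathbb EU$. By Chebyshev's inequality, the event $\mathcal E=\{U>\frac12\mathbb EU\}$ fails with probability at most $16/\sqrt N$. From (12) we get $\mathbb E[\mathbf 1_{\mathcal E}(1-N\xi)^2]\le4N^{3/2}/k$, and hence
$$\mathbb E[\mathbf 1_{\mathcal E}|\xi|]\le\frac1N+\frac2{N^{1/4}\sqrt k}.$$

Finally, let $j$ be light. It is hit more than once with probability at most $k^2s^2/2$, and $1-(1-\xi)^2\le\min\{1,2|\xi|\}$. Therefore
$$1-\mathbb E\Phi_{jj}^2\le ks\Big(\frac{16}{\sqrt N}+\frac2N+\frac4{N^{1/4}\sqrt k}\Big)+\frac{k^2s^2}2.$$
Since $s=1/(2N^2)$ and $k\le\frac12N\log N$, the right side is $O(N^{-3/2}\log N)$. ∎
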